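\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Th]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{The three regret rates of learning to steer with Brownian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ergodic bounded velocity follower problem in $\R^d$ when the velocity is an unknown linear image of an action taken from a known compact set. For every semialgebraic action set and almost every system, the optimal expected regret is of order $1$, $\log T$ or $T^{d/(2d+1)}$, and a geometric criterion decides which. A single algorithm attains all three rates without prior information, and its guarantees hold for arbitrary compact action sets. So even when exploration is unavoidable, the regret is polynomially smaller than the $\sqrt T$ known from linear bandits and linear-quadratic control. The reason is that all actions are equally good at the minimum of the relative value function, which makes experiments near this point cheap. The main analytic tool is a uniform convexity estimate for the ergodic Hamilton--Jacobi--Bellman equation that holds for every convex set of velocities.
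\end{abstract}

\noindent{\small\textit{2020 MSC:} Primary 93E35; secondary 93E20, 62M05, 35J61\\
\textit{key words:} data-driven stochastic control, bounded velocity follower problem, exploration, regret lower bounds, uniform convexity}

\section{Introduction}

A controller that does not know its system has to pay for information. If optimal behaviour reveals everything that matters, the price is small and the regret typically grows like $\log T$. If it does not, the controller has to experiment. In the standard parametric examples, linear bandits on a ball and linear-quadratic control with an unknown input matrix, the regret then grows like $\sqrt T$.

Ankirchner, Kallsen, Christensen, Le Borne and Perko \cite{A} asked how to learn to steer a Brownian particle with a wheel whose effect is unknown. They obtained regret $O(\log T)$ on the real line with two unknown extreme drift rates. Their learner knows which two positions of the wheel are the extreme ones, and it uses both anyway, so it never has to experiment. We treat the problem in which the useful positions have to be found as well, in any dimension. Experiments can then be unavoidable, but their price is not $\sqrt T$.

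\subsection{Problem formulation}

Let $U\subset\R^m$ be a known compact set of actions which spans $\R^m$. The state evolves in $\R^d$ according to
\begin{equation}\label{sde}
dX_t=\theta u_t\,dt+dW_t,\qquad X_0=0,\qquad u_t\in U,
\end{equation}
where $W$ is a standard Brownian motion and $\theta\in\R^{d\times m}$ is unknown. We only assume that the particle can be pushed in every direction. That is, $\theta$ belongs to the open set
\[
\Theta=\{\theta\in\R^{d\times m}:\ 0\in\operatorname{int}K_\theta\},\qquad K_\theta=\operatorname{conv}(\theta U).
\]
The model of \cite{A} is the case $d=1$, $U=\{(1-s,s):s\in[0,1]\}$. As $U$ need not be convex, \eqref{sde} also covers finitely many thrusters of unknown strength and direction, and a wheel whose response is an unknown polynomial in its angle.

The running cost is $|X_t|^2$. Let $X^*$ be the process that minimizes the long-run average cost when $\theta$ is known. As in \cite{A}, a strategy $u$ is judged by its expected regret
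\[
R^u_\theta(T)=\E_\theta\int_0^T\big(|X_t|^2-|X_t^*|^2\big)\,dt .
\]

\subsection{Structure of the paper and main contributions}

Section \ref{sec:full} solves the problem with known $\theta$. In place of the explicit formulas available on the line, we prove that the relative value function is uniformly convex, whatever the shape of $K_\theta$ (Theorem \ref{hjb}). Its minimizer is the only state in which all actions are equally good. We call it the \emph{neutral point}.

Section \ref{sec:learn} contains the algorithm and the main results, Theorems \ref{upper} and \ref{lower}. Let $V(\theta)\subset\R^m$ be the span of the actions used by the optimal feedback. For semialgebraic $U$ and almost every $\theta$, the optimal order of the regret is as follows.
\begin{center}
\begin{tabular}{lc}
behaviour under small changes of $\theta$ & regret\\ \hline
the optimal feedback does not change & $1$\\
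the optimal feedback changes, $V(\theta)$ does not & $\log T$\\
$V(\theta)$ changes & $T^{d/(2d+1)}$
\end{tabular}
\end{center}
One algorithm attains these orders, with no extra logarithmic factors, for every compact $U$. It knows neither the horizon, nor a bound on $\theta$, nor a stabilizing control. For semialgebraic $U$, no strategy improves on the last two orders on any set of parameters of positive measure.

The following heuristic explains the exponent. Experimenting within distance $r$ of the neutral point yields data of duration $Tr^d$ at cost $Tr^{d+1}$. The squared estimation error is then $(Tr^d)^{-1}$, which costs $r^{-d}$ over the horizon. The two costs balance at $r=T^{-1/(2d+1)}$. One cannot do better by lingering at the neutral point, because a bounded drift cannot hold a Brownian particle in a small ball.

Section \ref{sec:prop} collects estimates for the steered process and for the loss caused by a wrong parameter. Section \ref{sec:proofs} proves the regret rates. We do not determine leading constants or the rates at the exceptional null set of parameters. The results use continuous observation and switching, and we do not address the numerical solution of the full-information problem.

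\subsection{Related literature}

The bounded velocity follower problem is due to Bene\v s, Shepp and Witsenhausen \cite{BSW}. We take the ergodic learning problem and the use of doubling epochs from \cite{A}. Logarithmic regret for reflection control of a Brownian motion is proved in \cite{PYY}, and nonparametric reflection problems are studied in \cite{CST,CHT}. For episodic problems see \cite{BGHZ,GHZ,STZ,BHX}. The principle that a loss quadratic in the parameter error gives regret of roughly square-root order in general, and polylogarithmic regret if the optimal control is informative, is developed there, notably in \cite{STZ}.

Square-root lower bounds are proved in \cite{RT} for linear bandits and in \cite{CCK,SF} for linear-quadratic control. Ziemann and Sandberg \cite{ZS} trace them to perturbations which are invisible under the optimal feedback but change it. Our polynomial lower bound uses such perturbations too. The closest classification is due to Liu \cite{L1}: the local minimax regret of structured linear-quadratic control has order $1$, $\log T$ or $\sqrt T$. For partially observed linear systems, \cite{L2} uses semialgebraic geometry to find further worst-case exponents. These include $1/3$, in an example where the hard models accumulate at a degenerate parameter. Our exponent has a different origin and occurs on open sets of parameters. The summation of two-point bounds in our logarithmic lower bound resembles an argument in \cite{L2}.

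The idea of exploring when mistakes are cheap appears in opportunistic bandits \cite{WGL,GWL}, where an exogenous load multiplies the regret. Here the role of the load is played by the gradient of the value function. It depends on the unknown parameter, and the learner controls its distribution. Finally, the use of differential inequalities for the Hessian to obtain strict convexity goes back to the constant rank method \cite{CF}. We need a quantitative bound that does not involve second derivatives of the Hamiltonian, since these are only measures.

\section{The ergodic bounded velocity follower problem in $\R^d$}\label{sec:full}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\br x=1+|x|$, $B(x,r)$ for closed balls and $B_L=B(0,L)$. Positive constants $c,C$ may change from line to line. They may depend on $d$, $U$ and $\theta$, but not on time or on the strategy. Except in Lemma \ref{loss} and Section \ref{sec:up}, they are uniform for parameters in a compact subset of $\Theta$.

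A \emph{strategy} is a $U$-valued progressively measurable functional of the path of $X$ and possibly of an independent random seed. The corresponding filtration is $(\cF_t)$. By Girsanov's theorem, \eqref{sde} has a unique weak solution $\P_\theta$, and these laws are equivalent on each $\cF_T$. Put
\[
h(q)=\max_{u\in U}q\cdot u,\qquad H_\theta(p)=h(\theta^\top p)=\max_{b\in K_\theta}b\cdot p ,
\]
and let $a(q)$ be the lexicographically smallest maximizer in $h(q)$. There are constants $0<\mu\le M$ with $\mu|p|\le H_\theta(p)\le M|p|$. The Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{HJB}
\tfrac12\Delta\varphi-H_\theta(-\nabla\varphi)+|x|^2=\eta .
\end{equation}
Given a solution $(\varphi_\theta,\eta_\theta)$, put $p_\theta=-\nabla\varphi_\theta$. We define the feedback, its drift, and the \emph{gap} of an action by
\[
u^*_\theta(x)=a(\theta^\top p_\theta(x)),\qquad b_\theta=\theta u^*_\theta,\qquad
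g_\theta(x,u)=H_\theta(p_\theta(x))-p_\theta(x)\cdot\theta u .
\]
Note that $0\le g_\theta(x,u)\le 2M|p_\theta(x)|$. With $\cA^b=\frac12\Delta+b\cdot\nabla$ we have
\begin{equation}\label{gen}
\cA^b\varphi_\theta(x)=\eta_\theta-|x|^2+H_\theta(p_\theta(x))-b\cdot p_\theta(x),\qquad b\in\R^d .
\end{equation}
We write $\cA_\theta$ for the generator with drift $b_\theta(x)$, so that $\cA_\theta\varphi_\theta=\eta_\theta-|x|^2$.

\begin{Th}\label{hjb}
For $\theta\in\Theta$, equation \eqref{HJB} has exactly one solution $(\varphi_\theta,\eta_\theta)\in C^2(\R^d)\times\R$ with $\min\varphi_\theta=0$ that satisfies bounds of the form
\begin{equation}\label{bounds}
cI\preceq D^2\varphi_\theta(x)\preceq C\br x I,\quad |\nabla\varphi_\theta(x)|\le C\br x^2,\quad \varphi_\theta(x)\ge c|x|^3-C,\quad |\eta_\theta|\le C.
\end{equation}
The constants depend only on $d,\mu,M$.
\end{Th}

\begin{proof}
We prove existence. Uniqueness is part of Lemma \ref{stab}.

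\emph{Step 1: a smooth discounted problem.} Let $F(p)=H_\theta(-p)$ and let $F_n$ be its convolution with an even smooth probability density supported in $B_{1/n}$. Then $F_n$ is smooth and convex, $-\nabla F_n\in K_\theta$, and $F\le F_n\le F+M/n$. The set
\[
\mathcal C_n=\{(b,l)\in\R^d\times(-\infty,0]:\ -b\cdot p-l\le F_n(p)\text{ for all }p\}
\]
is a compact convex subset of $B_M\times[-M/n,0]$. It contains the coefficients of all tangent planes of $F_n$, so $F_n(p)=\max_{\mathcal C_n}(-b\cdot p-l)$. Define
\[
v(x)=v_n(x)=\inf\E\int_0^\infty e^{-t/n}\Big(\Big|x+\int_0^tb_s\,ds+W_t\Big|^2+l_t\Big)dt ,
\]
where the infimum runs over progressively measurable $\mathcal C_n$-valued processes. The functional is jointly convex in $(x,b,l)$, so $v$ is convex. The function $v-n|x|^2$ is an infimum of affine functions, hence concave. Thus $0\preceq D^2v\preceq2nI$, and clearly $v\ge-M$. By dynamic programming \cite{FS}, $v$ solves
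\begin{equation}\label{disc}
\tfrac12\Delta v-F_n(\nabla v)+|x|^2=v/n
\end{equation}
in the viscosity sense, hence almost everywhere. By elliptic regularity $v$ is smooth.

\emph{Step 2: uniform convexity.} Put $Z=D^2v$, $Q=D^2F_n(\nabla v)$ and $b=-\nabla F_n(\nabla v)$. Then $|b|\le M$ and $\dv b=-\tr(QZ)\le0$. Fix a unit vector $e$ and $\eps>0$, and let $z=e^\top Ze+\eps$. Since $Q$ and $Z$ are positive semidefinite,
\[
e^\top ZQZe\le\tr(Z^{1/2}QZ^{1/2})\,|Z^{1/2}e|^2\le-z\dv b .
\]
Differentiating \eqref{disc} twice in direction $e$ therefore gives
\[
\tfrac12\Delta z+b\cdot\nabla z=e^\top ZQZe+\frac{z-\eps}n-2\le z(1-\dv b)-2 .
\]
For $y=\log z$, using $-\frac12|\nabla y|^2-b\cdot\nabla y\le M^2/2$, we obtain
\[
\tfrac12\Delta y\le1+\tfrac12M^2-\dv b-2e^{-y}.
\]
The functions $y$ and $b$ are bounded. We may thus test this inequality against the density of $x+W_t$ and move all derivatives onto that density, whose gradient has $L^1$ norm at most $\sqrt{d/t}$. By Jensen's inequality, $f(t)=\E\,y(x+W_t)$ satisfies
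\[
f'\le\alpha'-2e^{-f},\qquad\text{where }\alpha(t)=(1+\tfrac12M^2)t+2M\sqrt{d\,t}.
\]
Equivalently, $(e^{f-\alpha})'\le-2e^{-\alpha}$. As $e^{f-\alpha}$ stays positive,
\[
z(x)=e^{f(0)}\ge2\int_0^\infty e^{-\alpha(t)}dt=:\kappa .
\]
Letting $\eps\to0$ gives $D^2v\succeq\kappa I$, with $\kappa$ independent of $n$.

\emph{Step 3: passage to the limit.} By \eqref{disc}, $\mu|\nabla v|\le\frac12\Delta v+|x|^2+M$. Integrate this against $\chi(x)=e^{-\mu|x-x_0|}$. Since $\int\chi\Delta v\le\mu\int\chi|\nabla v|$, we get $\int\chi|\nabla v|\le C\br{x_0}^2$. Convexity gives $|\nabla v(x_0+\xi)|\ge\nabla v(x_0)\cdot\xi/|\xi|$, which is at least $\frac12|\nabla v(x_0)|$ on a cone of fixed aperture. Hence $|\nabla v(x_0)|\le C\br{x_0}^2$ for all $x_0$.

Integrating \eqref{disc} against $e^{-\mu|x|}$ now shows $|v(0)|/n\le C$. By \eqref{disc} and convexity, $D^2v_n$ is then locally bounded, uniformly in $n$. Along a subsequence, $v_n(0)/n\to\eta$ and $v_n-v_n(0)\to\varphi$ in $C^1_{\rm loc}$. The limit solves \eqref{HJB} in distributions. Its Laplacian is locally Lipschitz, so $\varphi\in C^2$, and
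\[
\kappa I\preceq D^2\varphi\preceq(\Delta\varphi)I\preceq C\br x^2I .
\]
Add a constant so that $\min\varphi=0$. By \eqref{HJB}, $M|\nabla\varphi(x)|\ge|x|^2-\eta$. Following the curve of steepest descent from $x$ for length $|x|/2$ gives $\varphi(x)\ge\frac{|x|}{2M}(|x|^2/4-\eta)$ for large $|x|$.

\emph{Step 4: the upper bound on the Hessian.} The function $\psi=(1+\varphi)^{1/3}$ satisfies
\begin{equation}\label{psi}
c\br x\le\psi\le C\br x,\qquad|\nabla\psi|\le C,\qquad\cA^b\psi\le\tfrac13\psi^{-2}\cA^b\varphi .
\end{equation}
Choose $L$ so large that, outside $B_L$, we have $\cA_\theta\varphi\le-c\br x^2$, $\cA_\theta\psi\le-c$ and
\[
\cA_\theta(\varphi^2)=2\varphi\,(\eta-|x|^2)+|\nabla\varphi|^2<0 .
\]
Then every $f\in C^2$ of at most cubic growth obeys the maximum principle
\begin{equation}\label{MP}
\cA_\theta f\ge0\text{ outside }B_L\quad\Longrightarrow\quad f\le\max_{B_L}f .
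\end{equation}
Indeed, for $\sigma>0$ the function $f-\sigma\varphi^2$ attains its maximum, and it cannot do so outside $B_L$.

For $|\xi|\le1$ let $\zeta(x)=\varphi(x+\xi)+\varphi(x-\xi)-2\varphi(x)$. By \eqref{gen} with $b=b_\theta(x)\in K_\theta$, we have $\cA_\theta\zeta\ge-2|\xi|^2$. Step 3 gives $\zeta\le C|\xi|^2$ on $B_L$. Applying \eqref{MP} to $\zeta-C|\xi|^2\psi$ yields $\zeta\le C|\xi|^2\br x$, which completes \eqref{bounds}.
\end{proof}

The neutral point $x_\theta$ is the minimizer of $\varphi_\theta$. By \eqref{bounds}, $p_\theta$ is a $C^1$ diffeomorphism of $\R^d$. The modulus of its Jacobian determinant is bounded below, and is locally bounded above. Moreover,
\begin{equation}\label{pgrowth}
|x_\theta|\le C,\qquad|p_\theta(x)|\ge c|x-x_\theta|,\qquad c\br x\le\br{p_\theta(x)}\le C\br x^2 .
\end{equation}
From now on $N=2d+12$. A change of variables gives, for Borel $F\ge0$,
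\begin{equation}\label{cov}
\int F(p_\theta(x))\br x^{-N}dx\le C\int F(p)\br p^{-d-6}dp .
\end{equation}

Equations with additive Brownian noise and bounded Borel drift have unique strong solutions \cite{V}. Let $X^*$ solve $dX^*_t=b_\theta(X^*_t)dt+dW_t$, $X_0^*=0$. For a strategy $u$ put
\[
G^u_\theta(T)=\E_\theta\int_0^Tg_\theta(X_t,u_t)\,dt .
\]

\begin{Th}\label{verif}
The feedback $u_\theta^*$ minimizes the long-run average cost, and the minimum is $\eta_\theta$. For every strategy and all $T\ge0$,
\[
c\,G^u_\theta(T)-C\le R^u_\theta(T)\le G^u_\theta(T)+C,\qquad
\E_\theta\int_0^T|X_t|^2dt\le\eta_\theta T+G^u_\theta(T)+C .
\]
\end{Th}

\begin{proof}
We drop the indices. It\^o's formula and \eqref{gen} give
\begin{equation}\label{ito}
\E\Big[\int_0^T|X_t|^2dt+\varphi(X_T)\Big]=\eta T+\varphi(0)+G(T).
\end{equation}
The same holds for $X^*$ with $G=0$, so $R(T)=G(T)+\E\varphi(X^*_T)-\E\varphi(X_T)$. All moments of $X^*_t$ are bounded in $t$ by Lemma \ref{lyap}(a) below. This proves both upper bounds and shows that $X^*$ has average cost $\eta$.

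Let $D=X-X^*$. For $\lambda\in[0,1]$ the process $X^*+\lambda D$ has drift in $K_\theta$. By \eqref{gen}, the left side of \eqref{ito}, evaluated for this process, is smallest at $\lambda=0$. Differentiating there gives
\[
\E\Big[2\int_0^TX_t^*\cdot D_t\,dt+\nabla\varphi(X^*_T)\cdot D_T\Big]\ge0 .
\]
The path $D$ starts at $0$ and is $2M$-Lipschitz, so $\int_0^T|D_t|^2dt\ge|D_T|^3/(6M)$. By Young's inequality,
\[
R(T)\ge\E\Big[\frac{|D_T|^3}{6M}-|\nabla\varphi(X_T^*)||D_T|\Big]\ge c\,\E|D_T|^3-C\ge c\,\E\varphi(X_T)-C .
\]
Since $G(T)\le R(T)+\E\varphi(X_T)$, the lower bound follows. In particular $R\ge-C$, which gives optimality.
\end{proof}

\section{Learning the optimal control}\label{sec:learn}

Let $d\omega$ be the uniform distribution on the unit sphere of $\R^d$. For $\theta\in\R^{d\times m}$ put
\[
S(\theta)=\int a(\theta^\top\omega)\,a(\theta^\top\omega)^\top d\omega,\qquad V(\theta)=\operatorname{range}S(\theta),
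\]
and let $\Pi(\theta)$ be the orthogonal projection onto $V(\theta)$. This is the smallest subspace that contains $a(\theta^\top p)$ for almost every $p$. For $\theta\in\Theta$ it is also the smallest subspace that contains $u_\theta^*(x)$ for almost every $x$. Thus the optimally controlled path reveals how $\theta$ acts on $V(\theta)$. By continuity in $p$,
\begin{equation}\label{HV}
H_\theta(p)=\max_{u\in U\cap V(\theta)}p\cdot\theta u\qquad\text{for all }p\in\R^d .
\end{equation}

We divide $\Theta$ into three Borel sets and assign a rate to each.
\begin{itemize}
\item $\Theta_0$ consists of those $\theta$ for which $u^*_\vt=u^*_\theta$ a.e.\ for all $\vt$ near $\theta$. Put $\rho_0(T)=1$. Note that $V$ is constant near such $\theta$.
\item $\Theta_1$ consists of the remaining $\theta$ near which $V$ is constant. Put $\rho_1(T)=\log T$.
\item $\Theta_2$ consists of those $\theta$ for which $V$ is constant on no neighbourhood. Put $\rho_2(T)=T^{d/(2d+1)}$.
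\end{itemize}
For $d\ge2$ the set $\Theta_0$ is empty, see Lemma \ref{sep1}.

The function $w(\theta)=\int H_\theta(\omega)\,d\omega$ is half the mean width of $K_\theta$. We call $\theta$ \emph{regular} if there is a constant $C$ with
\begin{equation}\label{reg}
w(\theta+E)+w(\theta-E)-2w(\theta)\le C|E|^2\qquad\text{for all }E\in\R^{d\times m}.
\end{equation}
The function $w$ is convex and Lipschitz. By Alexandrov's theorem it is twice differentiable almost everywhere. Hence \emph{almost every $\theta$ is regular, for every compact $U$}.

Fix a basis $\bar u_1,\dots,\bar u_m\in U$ of $\R^m$. Put $\tau_k=2^k$, $I_k=[\tau_k,\tau_{k+1})$ and $n_k=\tau_k^{1/(2d+2)}$. For a time interval $J$, the Gram matrix and the least squares estimator are
\[
\Gamma(J)=\int_Ju_tu_t^\top dt,\qquad\hat\theta(J)=\Big(\int_JdX_t\,u_t^\top\Big)\Gamma(J)^{-1}.
\]

\medskip\noindent
\textbf{Algorithm (Neutral Point Probing, NPP)}
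\begin{enumerate}
\item Use $\bar u_1$ on $[0,4)$. Then carry out steps 2--4 for $k=2,3,\dots$
\item If $\Gamma(I_{k-1})\succeq n_kI$, put $\hat\theta_k=\hat\theta(I_{k-1})$. Otherwise \emph{restart}: from time $\tau_k$ on, use each $\bar u_j$ for $n_k/m$ units of time, and put $\hat\theta_k=\hat\theta([\tau_k,\tau_k+n_k))$. If $\hat\theta_k\notin\Theta$, use $\bar u_1$ for the rest of $I_k$ and skip steps 3 and 4.
\item If $V$ is constant on the open ball of radius $1/k$ around $\hat\theta_k$, put $r_k=\tau_k^{-2/(2d+1)}$. Otherwise put $r_k=\tau_k^{-1/(2d+1)}$.
\item Divide the second half of $I_k$ into equal intervals $I_{k,1},\dots,I_{k,m}$. When $t\in I_{k,j}$ and $|X_t-x_{\hat\theta_k}|\le r_k$, \emph{probe} by using $\bar u_j$. At all other remaining times of $I_k$ use $u^*_{\hat\theta_k}(X_t)$.
\end{enumerate}

\begin{Th}\label{upper}
Let $U$ be compact, let $i\in\{0,1,2\}$, and let $\theta\in\Theta_i$ be regular. There is a constant $C$ such that
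\[
R^{\rm NPP}_\theta(T)\le C\rho_i(T)\qquad\text{for all }T\ge2 .
\]
If $i\in\{0,1\}$, the expected gap accumulated during all probes and restarts on $[0,\infty)$ is finite.
\end{Th}
\begin{proof} See Section \ref{sec:up}. \end{proof}

A set is semialgebraic if it is a finite union of sets described by finitely many polynomial equations and inequalities. For such action sets the rates cannot be improved.

\begin{Th}\label{lower}
Let $U$ be compact and semialgebraic, and let $i\in\{1,2\}$. For every Borel set $Z\subset\Theta_i$ of positive Lebesgue measure,
\[
\liminf_{T\to\infty}\ \inf_u\ \sup_{\theta\in Z}\frac{R_\theta^u(T)}{\rho_i(T)}>0 .
\]
Moreover, every strategy $u$ satisfies $\limsup_{T\to\infty}R^u_\theta(T)/\rho_i(T)>0$ for almost every $\theta\in\Theta_i$.
\end{Th}
\begin{proof} See Section \ref{sec:low}. \end{proof}

\begin{Example}[One spare actuator]
Let $U$ be the unit ball of $\R^m$. Then $\Theta$ consists of the matrices of rank $d$, all of them are regular, and $V(\theta)$ is the row space of $\theta$. The optimal regret is bounded for $m=d=1$. It has order $\log T$ for $m=d\ge2$, and order $T^{d/(2d+1)}$ as soon as $m>d$.
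\end{Example}

\begin{Example}[A wheel with unknown response]
Let $d=1$ and $U=\{(1,s,\dots,s^n):|s|\le1\}$ with $n\ge2$, so that the drift is an unknown polynomial in the angle $s$. For almost every $\theta$ this polynomial has a unique maximizer and a unique minimizer, both nondegenerate. Any three points of $U$ are linearly independent, so $V(\theta)$ determines this pair of angles. The optimal regret therefore has order $\log T$ if both are end points, as in \cite{A}. It has order $T^{1/3}$ if one is interior, as for a rudder that stalls.
\end{Example}

\begin{Example}[Unknown thrusters]
Let $U$ be the standard basis of $\R^m$. Suppose the columns $\theta_j$ are distinct and each is a vertex or an interior point of $K_\theta$. The set of vertex indices is then locally constant, and so is $V$. The second difference of $H_\theta(\omega)$ in direction $E$ is $O(|E|)$. It vanishes unless $|\omega\cdot(\theta_j-\theta_l)|\le2|E|$ for some $j\ne l$, so $\theta$ is regular. The regret is therefore logarithmic in every dimension. Testing the useless thrusters has finite total cost, whereas in a bandit problem each inferior arm costs a multiple of $\log T$ \cite{LR}.
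\end{Example}

\section{Properties of the steered process}\label{sec:prop}

The first three lemmas describe where the particle spends its time. The other three describe the loss and the information produced by an estimated feedback. The first lemma is a version of known comparison bounds, see \cite{BK}.

\begin{Lemma}\label{dens}
Let $dX_t=b_tdt+dW_t$ with progressively measurable $|b_t|\le M$. For $L>0$ and Borel $f\ge0$,
\[
c_L1_{\{|X_t|\le L\}}\int_{B_L}f\ \le\ \E[f(X_{t+1})\mid\cF_t]\ \le\ C\int f(y)e^{-|y-X_t|}dy .
\]
\end{Lemma}

\begin{proof}
After conditioning we may assume $t=0$ and $X_0=x$. Fix $y\in\R^d$. The processes $\int\operatorname{sgn}(X^i-y_i)\,dW^i$, $i\le d$, are independent Brownian motions. By Tanaka's formula and monotonicity of Skorokhod reflection, $|X^i-y_i|$ dominates the reflected Brownian motion with drift $-M$ started at $0$ and driven by the $i$th of them. If $x,y\in B_L$, it is dominated by the one with drift $M$ started at $2L$.

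At time $1$ these reflected processes have bounded densities which are continuous and positive at $0$. So the cube of half-width $r\le1$ around $y$ has probability at most $Cr^d$, and at least $c_Lr^d$ if $x,y\in B_L$. Hence $X_1$ has a density $\pi\le C$, and $\pi\ge c_L$ on $B_L$ if $x\in B_L$.

For $|\xi|\le1$, the drift of $X$ under the measure $e^{\xi\cdot W_1-|\xi|^2/2}d\P$ is bounded by $M+1$. As $|X_1-x-W_1|\le M$, the bound just proved gives $\pi(y)e^{\xi\cdot(y-x)}\le C$ almost everywhere. Take the supremum over a countable dense set of $\xi$.
\end{proof}

\begin{Lemma}\label{occ}
In the same setting let $f:\R^d\to[0,1]$ be Borel and put $\nu=\frac{c_L}2\int_{B_L}f$. For $t\ge s+1$ and $\ell>0$,
\[
\P\Big(\int_s^{t-1}1_{\{|X_r|\le L\}}dr\ge\ell,\ \ \int_s^tf(X_r)\,dr\le\frac{\nu\ell}2\ \Big|\ \cF_s\Big)\le e^{-\nu\ell/2}.
\]
The function $f$ may depend on $\cF_s$.
\end{Lemma}

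\begin{proof}
Put $Y_r=\nu1_{\{|X_r|\le L\}}-f(X_{r+1})$. Since $e^{-z}\le1-z/2$ on $[0,1]$, Lemma \ref{dens} gives $\E[e^{Y_r}\mid\cF_r]\le1$. For $\sigma\in[0,1)$, sum $Y_r$ over $r=s+\sigma,s+\sigma+1,\ldots$ up to $t-1$. The exponential of this sum has conditional mean at most $1$. Jensen's inequality in $\sigma$ gives $\E[\exp\int_s^{t-1}Y_r\,dr\mid\cF_s]\le1$. Now apply Markov's inequality.
\end{proof}

\begin{Lemma}\label{lyap}
Fix $\theta\in\Theta$ and $C_0\ge0$. For any strategy, let $\beta_t$ be the Lebesgue measure of the set of $s\le t$ with $g_\theta(X_s,u_s)>\frac12|X_s|^2+C_0$. For all large $L$ and all $s\le t$ the following holds.
\begin{enumerate}
\item[(a)] $\E_\theta\exp(c|X_t|-C\beta_t)\le C$.
\item[(b)] There is a continuous martingale $Y$, whose quadratic variation has rate at most $C$, with
\[
\int_s^t1_{\{|X_r|\le L\}}dr\ge c(t-s)-C\big(\br{X_s}+\beta_t+|Y_t-Y_s|\big).
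\]
\item[(c)] On any event of $\cF_s$ on which $\beta_t=\beta_s$ almost surely,
\[
\E_\theta\Big[\int_s^t\br{X_r}^Ndr\ \Big|\ \cF_s\Big]\le C\big(t-s+\br{X_s}^{N+1}\big).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
By \eqref{gen}, \eqref{psi} and $g_\theta\le C\br x^2$, the drift of $\psi(X_t)$ is at most
\[
-c+C1_{\{|X_t|\le L\}}+C\dot\beta_t ,
\]
and its diffusion coefficient is bounded. It\^o's formula and $\psi\ge0$ give (b). For small $\lambda>0$ and large $C_1$, the process $\Psi_t=\exp(\lambda\psi(X_t)-C_1\beta_t)$ has drift at most $-c\Psi_t+C$. This gives (a). When $\dot\beta_t=0$, the drift of $\psi(X_t)^{N+1}$ is at most $-c\psi(X_t)^N+C$. This gives (c).
\end{proof}

\begin{Lemma}\label{stab}
The solution in Theorem \ref{hjb} is unique, and so depends on $\theta$ only through $H_\theta$. For $\theta,\vt$ in a compact subset of $\Theta$ and $\eps=|\theta-\vt|$, we have $|x_\theta-x_\vt|\le C\eps$ and
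\begin{equation}\label{lip}
|p_\theta(x)-p_\vt(x)|+g_\theta(x,u^*_\vt(x))\le C\min\big(\eps\br x^3,\sqrt\eps\,\br x^2\big).
\end{equation}
\end{Lemma}

\begin{proof}
Take any solutions for $\theta$ and $\vt$ that satisfy \eqref{bounds}, and put $v=\varphi_\vt-\varphi_\theta$. Since $|H_\theta(p)-H_\vt(p)|\le C\eps|p|$, formula \eqref{gen} gives $\cA_\theta v\ge\eta_\vt-\eta_\theta-C\eps\br x^2$. For large $C_1$, the function $f=v-C_1\eps\varphi_\theta$ thus satisfies $\cA_\theta f\ge\eta_\vt-\eta_\theta-C\eps$. Evaluate this at a maximum point of $f-\sigma\varphi_\theta^2$ and let $\sigma\downarrow0$. As $\cA_\theta(\varphi_\theta^2)$ is bounded above, we get $\eta_\vt-\eta_\theta\le C\eps$. By symmetry, $|\eta_\vt-\eta_\theta|\le C\eps$.

Let $L$ be as in \eqref{MP} for both parameters. After enlarging $C_1$ we have $\cA_\theta f\ge-C\eps1_{B_L}$. Hence $f\le\bar v:=\max_{B_L}v$ on $\R^d$. Start the diffusion with generator $\cA_\theta$ at a point of $B_L$ where $v=\bar v$. It\^o's formula gives $\E[\bar v-f(X_1)]\le C\eps$. The integrand is nonnegative, so Lemma \ref{dens} yields $\int_{B_L}(\bar v-v)\le C\eps$.

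Exchanging $\theta$ and $\vt$ gives $v+C\eps\varphi_\vt\ge\underline v:=\min_{B_L}v$ and $\int_{B_L}(v-\underline v)\le C\eps$. Adding the two integrals shows $\bar v-\underline v\le C\eps$, and therefore
\[
|v(x)-v(0)|\le C\eps\br x^3 .
\]
For $\vt=\theta$ this is uniqueness.

By \eqref{HJB}, $|\Delta v|\le2M|\nabla v|+C\eps\br x^2$. So $v$ solves a linear equation with bounded drift. The interior $W^{2,q}$ estimate \cite[Theorem 9.11]{GT} on unit balls, with $q>d$, gives $|\nabla v|\le C\eps\br x^3$. Taylor's formula with step $\sqrt\eps\br x$ and the bound $|D^2v|\le C\br x$ give $|\nabla v|\le C\sqrt\eps\br x^2$. For the gap, note that
\[
g_\theta(x,u_\vt^*(x))=(g_\theta-g_\vt)(x,u_\vt^*(x))\le C|p_\theta(x)-p_\vt(x)|+C\eps|p_\theta(x)| .
\]
Finally, $c|x_\vt-x_\theta|\le|p_\theta(x_\vt)|\le C\eps$ by \eqref{pgrowth}.
\end{proof}

The bound \eqref{lip} on the gap is linear in $\eps$. After integration over the state it becomes quadratic.

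\begin{Lemma}\label{loss}
Let $\theta\in\Theta$ be regular. For all $\vt$ in a neighbourhood of $\theta$,
\begin{equation}\label{quad}
\int g_\theta(x,u_\vt^*(x))\br x^{-N}dx\le C\eps^2,\qquad|x_\vt-x_\theta|\le C\eps,
\end{equation}
with $\eps=|\vt-\theta|$. If $\theta\in\Theta_0\cup\Theta_1$, then \eqref{quad} holds with $\eps=|(\vt-\theta)\Pi(\theta)|$, and $S(\vt)\succeq c\,\Pi(\theta)$.
\end{Lemma}

\begin{proof}
For a unit vector $\omega$ put $q=\theta^\top\omega$ and
\[
\tilde h(z)=h(q+z)-h(q)-z\cdot a(q),\qquad\Lambda(\omega,s)=\max_{|z|\le s}\tilde h(z).
\]
The function $\tilde h$ is convex and nonnegative. Let $t=s\sqrt{dm}$. Since $|\omega_i|\ge d^{-1/2}$ for some $i$, the ball $\{|z|\le s\}$ lies in the convex hull of the points $\pm t\omega_ie_j$. Hence
\[
\Lambda(\omega,s)\le\sum_{i,j}\big(h(q+t\omega_ie_j)+h(q-t\omega_ie_j)-2h(q)\big).
\]
Now $q\pm t\omega_ie_j=(\theta\pm te_ie_j^\top)^\top\omega$, so \eqref{reg} gives
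\begin{equation}\label{Lam}
\int\Lambda(\omega,s)\,d\omega\le Cs^2\qquad\text{for all }s>0 .
\end{equation}
If $u\in U$ maximizes $(q+z)\cdot u$, then $h(q+2z)\ge(q+2z)\cdot u=2h(q+z)-q\cdot u$. Therefore
\begin{equation}\label{breg}
h(q)-q\cdot u\le\tilde h(2z)-2\tilde h(z)\le\Lambda(\omega,2|z|).
\end{equation}

Let $u(x)$ be any Borel maximizer of $p_\vt(x)\cdot\vt u$, and write $p_\theta(x)=r\omega$ with $r>0$. Apply \eqref{breg} with $q+z=\vt^\top p_\vt(x)/r$. By \eqref{lip} and \eqref{pgrowth},
\[
g_\theta(x,u(x))\le r\,\Lambda\big(\omega,C\eps\br r^3/r\big).
\]
By \eqref{cov}, polar coordinates and \eqref{Lam}, the integral in \eqref{quad} is at most $C\eps^2\int_0^\infty r^{d-2}\br r^{-d}dr$. This settles the case $d\ge2$, and the range $r\ge1$ if $d=1$.

Let $d=1$ and $r<1$. Where $r\le C\eps$ we use $g_\theta\le2Mr$, which contributes $O(\eps^2)$. Elsewhere $p_\vt(x)$ and $p_\theta(x)$ have the same sign, and \eqref{breg} with $q+z=\vt^\top\omega$ gives $g_\theta\le C\eps^2$. Together with Lemma \ref{stab} this proves \eqref{quad}, for every choice of maximizers.

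Suppose now that $V$ is constant on a ball around $\theta$ that contains $\vt$. Put $\vt'=\theta+(\vt-\theta)\Pi(\theta)$. This matrix lies in the same ball and agrees with $\vt$ on $V(\theta)$. By \eqref{HV}, $H_{\vt'}=H_\vt$, so $p_{\vt'}=p_\vt$. For almost every $x$ the action $u^*_\vt(x)$ lies in $V(\theta)$, and hence is a maximizer for $\vt'$ as well. Applying the first part to $\vt'$ gives the improved bounds.

Finally, $\Lambda(\omega,s)/s$ is nondecreasing in $s$. By \eqref{Lam} it tends to $0$ as $s\downarrow0$ for almost every $\omega$. For such $\omega$ the function $h$ is differentiable at $\theta^\top\omega$, so the maximizer is unique and $a$ is continuous there. Thus $S$ is continuous at $\theta$. Since $S(\vt)$ has range $V(\theta)$, we get $S(\vt)\succeq c\,\Pi(\theta)$ near $\theta$.
\end{proof}

\begin{Lemma}\label{info}
For $\vt$ in a compact subset of $\Theta$ and all large $L$,
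\[
\int_{B_L\setminus B(x_\vt,1)}u_\vt^*u_\vt^{*\top}dx\succeq cS(\vt),\qquad\int u_\vt^*u_\vt^{*\top}\br x^{-N}dx\preceq CS(\vt).
\]
\end{Lemma}

\begin{proof}
The action $u_\vt^*(x)$ depends only on the direction of $p_\vt(x)$, so the second bound follows from \eqref{cov}. We have $|p_\vt|\le C_1$ on $B(x_\vt,1)$. By \eqref{pgrowth}, the preimage of $\{C_1<|p|<2C_1\}$ lies in $B_L\setminus B(x_\vt,1)$ for large $L$. Changing variables on this preimage gives the first bound.
\end{proof}

\section{Proof of the regret rates}\label{sec:proofs}

\subsection{Proof of Theorem \ref{upper}}\label{sec:up}

Fix a regular $\theta\in\Theta_i$. We call a sequence of events indexed by $k$ \emph{negligible} if its probabilities are $O(\tau_k^{-n})$ for every $n$. Throughout, $k$ is large.

Choose a closed ball $\cN\subset\Theta$ around $\theta$ on which Lemma \ref{loss} applies. By \eqref{lip} we may shrink $\cN$ and choose $C_0$ so that, for all $\vt\in\cN$, the inequality
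\[
g_\theta(x,u)\le\tfrac12|x|^2+C_0
\]
holds if $u=u^*_\vt(x)$, and also for all $u\in U$ if $x\in B(x_\vt,1)$. The process $\beta$ of Lemma \ref{lyap} can then grow only on $[0,4)$, during restarts, and in epochs with $\hat\theta_k\notin\cN$.

\medskip
\emph{Step 1: the estimator is always roughly correct.} We have $\hat\theta(J)-\theta=\Xi(J)\Gamma(J)^{-1}$ with $\Xi(J)=\int_JdW_t\,u_t^\top$. We use the method of mixtures, as in \cite{APS}. For a row $\Xi_l$ of $\Xi$, integrating $\E\exp(\xi\cdot\Xi_l-\frac12\xi^\top\Gamma\xi)=1$ over a standard Gaussian $\xi$ gives
\[
\E\Big[\det(I+\Gamma)^{-1/2}\exp\big(\tfrac12\Xi_l^\top(I+\Gamma)^{-1}\Xi_l\big)\Big]=1 .
\]
Apply this to both intervals in step 2 of the algorithm. The determinant is at most $C\tau_k^m$. The interval that is actually used has $\Gamma\succeq cn_kI$, and so $\Gamma^{-2}\preceq Cn_k^{-1}(I+\Gamma)^{-1}$. It follows that
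\[
\P\big(|\hat\theta_k-\theta|\ge1/k\big)\le C\tau_k^{m/2}\exp(-cn_k/k^2),
\]
so these events are negligible.

\medskip
\emph{Step 2: the probes succeed.} By Step 1, the total length of the epochs with $\hat\theta_k\notin\cN$ has finite moments of all orders. The restarts before $\tau_{k+1}$ last at most $C\tau_k^{1/4}$ in total. So $\beta_{\tau_{k+1}}\le\sqrt{\tau_k}$ outside a negligible event. Outside further negligible events, $|X|\le C\sqrt{\tau_k}$ at the start of each $I_{k,j}$ by Lemma \ref{lyap}(a), and the martingale $Y$ oscillates by at most $\tau_k^{3/4}$ on $I_k$. By Lemma \ref{lyap}(b), the particle then spends time at least $c\tau_k$ in $B_L$ during each $I_{k,j}$, not counting the last unit of time. We take $L$ large enough for Lemma \ref{info}.

On $\{\hat\theta_k\in\cN\}$ define
\[
A_k=\tau_k\big(S(\hat\theta_k)+r_k^dI\big).
\]
Fix a unit vector $\xi\in\R^m$. Let $f_j(x)=(\xi\cdot u)^2$, where $u$ is the action taken in state $x$ during $I_{k,j}$. These functions are bounded, and they are known at the midpoint of $I_k$ because $n_k\le\tau_k/2$. Since the $\bar u_j$ form a basis, Lemma \ref{info} gives
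\[
\max_j\int_{B_L}f_j\ge c\big(\xi^\top S(\hat\theta_k)\xi+r_k^d\big).
\]
Apply Lemma \ref{occ} on $I_{k,j}$ to a constant multiple of $f_j$, for the maximizing $j$. Since $\tau_kr_k^d\ge\tau_k^{1/(2d+1)}$, we obtain $\xi^\top\Gamma(I_k)\xi\ge c\,\xi^\top A_k\xi$ outside an additional event of probability at most $\exp(-c\tau_k^{1/(2d+1)})$.

Take a union bound over a $\tau_k^{-1}$-net of the unit sphere. Both quadratic forms are $C\tau_k$-Lipschitz on the sphere, and the smallest eigenvalue of $A_k$ tends to infinity. Hence, for some $c_1>0$,
\begin{equation}\label{gram}
\Gamma(I_k)\succeq c_1A_k\qquad\text{outside a negligible event.}
\end{equation}
As $c_1\tau_k^{1/(2d+1)}\ge n_{k+1}$, restarts are negligible. Thus $\beta_\infty$ has finite moments of all orders, and Lemma \ref{lyap}(a) yields
\begin{equation}\label{mom}
\sup_{t\ge0}\E\br{X_t}^n<\infty\qquad\text{for every }n .
\end{equation}

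\medskip
\emph{Step 3: the precise estimation error.} Let $E_k\in\cF_{\tau_k}$ be the event that there is no restart in $I_k$, that $|\hat\theta_k-\theta|<1/k$, and that $\br{X_{\tau_k}}^{N+1}\le\tau_k$. Its complement is negligible. On $E_k$, the ball in step 3 of the algorithm is a neighbourhood of $\theta$ of diameter $2/k$. The radius therefore takes the deterministic value
\[
r_k=\tau_k^{-2/(2d+1)}\ \text{ if }i\in\{0,1\},\qquad r_k=\tau_k^{-1/(2d+1)}\ \text{ if }i=2,
\]
and from now on $r_k$ denotes this value.

On $E_k$ the process $\beta$ is constant during $I_k$. Combine Lemma \ref{dens}, the inequality $e^{-|y-x|}\le C\br x^N\br y^{-N}$ and Lemma \ref{lyap}(c). For $f\ge0$, possibly depending on $\cF_{\tau_k}$, this gives on $E_k$
\begin{equation}\label{occup}
\E\Big[\int_{\tau_k+1}^{\tau_{k+1}}f(X_t)\,dt\ \Big|\ \cF_{\tau_k}\Big]\le C\tau_k\int f(x)\br x^{-N}dx .
\end{equation}
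The first unit of time contributes at most $CI\preceq CA_k$ to the Gram matrix. With Lemma \ref{info} we conclude that $\E[\Gamma(I_k)\mid\cF_{\tau_k}]\preceq CA_k$ on $E_k$.

Let
\[
E_k'=E_{k-1}\cap E_k\cap\{\Gamma(I_{k-1})\succeq c_1A_{k-1}\}\in\cF_{\tau_k}.
\]
Its complement is negligible by \eqref{gram}. On $E'_k$ we have $|(\hat\theta_k-\theta)A_{k-1}^{1/2}|\le c_1^{-1}|\Xi(I_{k-1})A_{k-1}^{-1/2}|$. On $E_{k-1}$ the matrix $A_{k-1}$ is known at time $\tau_{k-1}$, so the It\^o isometry gives
\[
\E\big[1_{E_k'}|(\hat\theta_k-\theta)A_{k-1}^{1/2}|^2\big]\le C\,\E\big[1_{E_{k-1}}\tr\big(A_{k-1}^{-1}\Gamma(I_{k-1})\big)\big]\le C .
\]
Put $\eps_k=1_{E_k'}|(\hat\theta_k-\theta)\Pi(\theta)|$ if $i\in\{0,1\}$, and $\eps_k=1_{E_k'}|\hat\theta_k-\theta|$ if $i=2$. Using $S(\hat\theta_{k-1})\succeq c\,\Pi(\theta)$ in the first case, we get
\begin{equation}\label{err}
\E\eps_k^2\le\frac C{\tau_k}\ \text{ if }i\in\{0,1\},\qquad\E\eps_k^2\le\frac C{\tau_kr_k^d}=Cr_k^{d+1}\ \text{ if }i=2 .
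\end{equation}

\medskip
\emph{Step 4: summation.} We split the expected gap in $I_k$ into three parts.
\begin{itemize}
\item The complement of $E_k'$, which includes every restart, contributes a summable amount by \eqref{mom} and the Cauchy--Schwarz inequality.
\item On $E_k'$, a probe has gap at most $2M|p_\theta(X_t)|\le C(r_k+\eps_k)$ by \eqref{quad}. By \eqref{occup}, the probes contribute at most $C\tau_kr_k^d(r_k+\E\eps_k)$.
\item On $E_k'$, the feedback $u^*_{\hat\theta_k}$ contributes at most $C+C\tau_k\E\eps_k^2$, by \eqref{mom} for the first unit of time and by \eqref{occup} and \eqref{quad} for the rest. If $i=0$ it contributes nothing, since it equals $u_\theta^*$ almost everywhere.
\end{itemize}
If $i=2$, then $\E\eps_k\le Cr_k$ by \eqref{err}. The last two parts are then at most $C\tau_kr_k^{d+1}=C\tau_k^{d/(2d+1)}$. If $i\in\{0,1\}$, the second part is at most
\[
C\big(\tau_k^{-1/(2d+1)}+\tau_k^{1/(2d+1)-1/2}\big),
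\]
which is summable. The third part is then bounded for $i=1$ and zero for $i=0$. Summing over $\tau_k\le T$ gives $G^{\rm NPP}_\theta(T)\le C\rho_i(T)$, as well as the claim on probes and restarts. Theorem \ref{verif} completes the proof. \qed

\subsection{Proof of Theorem \ref{lower}}\label{sec:low}

The function
\[
f_{\theta,\vt}(x)=\min_{u\in U}\big(g_\theta(x,u)+g_\vt(x,u)\big)
\]
measures what is lost in state $x$ by a learner who cannot tell $\theta$ from $\vt$. A \emph{separating family} at $\theta^0$ consists of a closed ball $\cN\subset\Theta$ around $\theta^0$ and maps $\Phi_\eps:\cN\to\Theta$, defined for all small $\eps\in\{1,\frac12,\frac13,\dots\}$, such that for some $L$
\begin{equation}\label{sep}
\|\Phi_\eps-\mathrm{id}\|_{C^1(\cN)}\le C\eps,\qquad\int_{B_L}f_{\theta,\Phi_\eps(\theta)}\ge c\eps^2\quad\text{for all }\theta\in\cN .
\end{equation}
We first construct such families. On $\Theta_2$ they can be chosen so that every informative action is costly, except near the neutral point.

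\begin{Lemma}\label{sep2}
At almost every $\theta^0\in\Theta_2$ there is a separating family with
\begin{equation}\label{blind}
|p_\theta(x)|\;|(\Phi_\eps(\theta)-\theta)u|^2\le C\eps^2g_\theta(x,u)\qquad\text{for all }\theta\in\cN,\ x\in\R^d,\ u\in U .
\end{equation}
\end{Lemma}

\begin{proof}
We use three standard facts \cite{BCR}. Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. The boundary of a semialgebraic set is a null set. A semialgebraic function on an open set is $C^2$ outside a relatively closed semialgebraic null set.

\emph{Step 1: choice of the family.} The function $h$ is $C^2$ on an open semialgebraic set $O\subset\R^m\setminus\{0\}$ of full measure. Let $\Theta'$ be the set of $\theta\in\Theta$ for which $\{p:\theta^\top p\notin O\}$ is null, or equivalently has empty interior. This set is semialgebraic, and it has full measure in $\Theta$ by Fubini's theorem. For $\theta\in\Theta'$,
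\begin{equation}\label{span}
V(\theta)=\operatorname{span}\{\nabla h(\theta^\top p):\theta^\top p\in O\}.
\end{equation}
So $\Pi$ is semialgebraic on $\Theta'$, and is $C^1$ on an open subset of full measure. Almost every zero of its derivative is an interior point of the zero set, and such points are not in $\Theta_2$. We may therefore assume that $\Pi$ is $C^1$ on a neighbourhood of $\theta^0$ contained in $\Theta'$, and that $D\Pi(\theta^0)\ne0$.

Choose $p_j$ with $q_j=(\theta^0)^\top p_j\in O$ such that the vectors $\nabla h(q_j)$ span $V(\theta^0)$. Differentiating $(I-\Pi(\theta))\nabla h(\theta^\top p_j)=0$ at $\theta^0$ in direction $E$ gives
\[
D\Pi[E]\,\nabla h(q_j)=(I-\Pi)D^2h(q_j)E^\top p_j .
\]
Suppose that $(I-\Pi)D^2h(q_j)=0$ for all $j$. Then $D\Pi[E]\,\Pi=0$, and so $D\Pi[E]=D\Pi[E]\,\Pi+(D\Pi[E]\,\Pi)^\top=0$ for all $E$, a contradiction. Since $D^2h\succeq0$, there are therefore $j$ and $v^0\perp V(\theta^0)$ with $(v^0)^\top D^2h(q_j)v^0>0$. On a small ball $\cN$ around $\theta^0$ define
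\[
v(\theta)=(I-\Pi(\theta))v^0,\qquad\Phi_\eps(\theta)=\theta+\eps\,p_j\,v(\theta)^\top .
\]

\emph{Step 2: separation.} Let $\vt=\Phi_\eps(\theta)$ and $v=v(\theta)$, and let $x$ range over a small fixed ball around $p_{\theta^0}^{-1}(p_j)$. By \eqref{lip}, if $\cN$ and $\eps$ are small, then $p_j\cdot p_\vt(x)\ge c$, and the points
\[
q=\theta^\top p_\theta(x),\qquad\tilde q=\theta^\top p_\vt(x),\qquad q'=\vt^\top p_\vt(x)=\tilde q+\eps\,(p_j\cdot p_\vt(x))\,v
\]
lie in a closed ball in $O$ on which $v^\top D^2h\,v\ge c$. By \eqref{span}, $v\cdot\nabla h(q)=v\cdot\nabla h(\tilde q)=0$. Hence $v\cdot\nabla h(q')\ge c\eps$, and so $|\nabla h(q')-\nabla h(q)|\ge c\eps$.

For $u\in U$ and small $z$ we have $(q+z)\cdot u\le h(q+z)\le h(q)+z\cdot\nabla h(q)+C|z|^2$. Taking for $z$ a small multiple of $u-\nabla h(q)$ gives
\[
g_\theta(x,u)=h(q)-q\cdot u\ge c|u-\nabla h(q)|^2 .
\]
In the same way $g_\vt(x,u)\ge c|u-\nabla h(q')|^2$. Thus $f_{\theta,\vt}\ge c\eps^2$ on a fixed ball, which proves \eqref{sep}.

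\emph{Step 3: the price of information.} Let $\theta\in\cN$, $|\omega|=1$ and $q=\theta^\top\omega$. Put $\theta_s=\theta+s\omega v^\top$ for small $|s|$. Since $\Pi$ is Lipschitz and $\Pi(\theta)v=0$, every $u\in U\cap V(\theta_s)$ satisfies $|v\cdot u|\le C|s|$. By \eqref{HV},
\[
h(q+sv)=H_{\theta_s}(\omega)=\max_{u\in U\cap V(\theta_s)}(q+sv)\cdot u\le h(q)+Cs^2 .
\]
Hence $s\,v\cdot u\le h(q)-q\cdot u+Cs^2$ for every $u\in U$. Taking for $s$ a small multiple of $v\cdot u$ gives $(v\cdot u)^2\le C(h(q)-q\cdot u)$. With $\omega=p_\theta(x)/|p_\theta(x)|$ this is \eqref{blind}.
\end{proof}

\begin{Lemma}\label{sep1}
If $d\ge2$, there is a separating family at every $\theta^0\in\Theta$, and in particular $\Theta_0$ is empty. If $d=1$, there is one at almost every $\theta^0\in\Theta_1$.
\end{Lemma}

\begin{proof}
Let $d\ge2$ and write $\|\cdot\|$ for the norm of $L^1(B_L)$. We first show that every Borel map $u:B_L\to U$ satisfies
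\begin{equation}\label{growth}
\|\theta u-b_\theta\|^2\le C\int_{B_L}g_\theta(x,u(x))\,dx .
\end{equation}
For $p=p_\theta(x)$ and $|z|\le s\le1$,
\[
z\cdot(\theta u(x)-b_\theta(x))\le g_\theta(x,u(x))+\big[H_\theta(p+z)-H_\theta(p)-z\cdot b_\theta(x)\big].
\]
As in the proof of Lemma \ref{loss}, the bracket is at most the sum of the second differences of $H_\theta$ at $p$ with steps $s\sqrt d\,e_i$. To integrate these nonnegative functions over $B_L$, change variables to $p$, insert a smooth cut-off, and move the differences onto the cut-off. The result is $O(s^2)$. Thus $s\|\theta u-b_\theta\|\le\int_{B_L}g_\theta+Cs^2$. Taking for $s$ a small multiple of $\|\theta u-b_\theta\|$ proves \eqref{growth}.

Next, $b_{\theta^0}$ is not almost everywhere a function of $|x|$. Otherwise it would equal a constant $\bar b$ almost everywhere on some centred sphere enclosing $x_{\theta^0}$. By continuity, $\bar b\cdot p_{\theta^0}=H_{\theta^0}(p_{\theta^0})>0$ on the whole sphere. But the curve $t\mapsto p_{\theta^0}^{-1}(-t\bar b)$, $t\ge0$, runs from $x_{\theta^0}$ to infinity and crosses the sphere, a contradiction.

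Averaging over the rotation group now shows that $\|b_{\theta^0}\circ e^{-J}-b_{\theta^0}\|>0$ for some $L$ and some skew-symmetric matrix $J$. If $\theta\to\theta^0$, then by \eqref{lip} we have $b_\theta(x)\to b_{\theta^0}(x)$ whenever $H_{\theta^0}$ is differentiable at $p_{\theta^0}(x)$, hence almost everywhere. So $\|b_\theta\circ e^{-J}-b_\theta\|\ge c$ on a ball $\cN$. Since $1/\eps$ is an integer, the triangle inequality gives
\[
\|b_\theta\circ e^{-\eps J}-b_\theta\|\ge c\eps .
\]
Put $\vt=\Phi_\eps(\theta)=e^{\eps J}\theta$. By uniqueness, $\varphi_\vt=\varphi_\theta\circ e^{-\eps J}$, and so $g_\vt(x,u)=g_\theta(e^{-\eps J}x,u)$. Let $u(x)$ be a Borel minimizer in the definition of $f_{\theta,\vt}(x)$. Applying \eqref{growth} to $u$ and to $u\circ e^{\eps J}$ yields
\[
\int_{B_L}f_{\theta,\vt}\ge c\|\theta u-b_\theta\|^2+c\|\theta u-b_\theta\circ e^{-\eps J}\|^2\ge c\eps^2 .
\]
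As $f_{\theta,\vt}$ vanishes wherever $u^*_\theta=u^*_\vt$, this also shows $\theta^0\notin\Theta_0$.

Now let $d=1$. The neutral point is the optimal threshold, which by \cite[Theorem 2.1 and Lemma 4.2]{A} equals
\[
x_\theta=\frac1{2H_\theta(1)}-\frac1{2H_\theta(-1)} .
\]
If $x_{\theta^0}\ne0$, take $\vt=\Phi_\eps(\theta)=(1+\eps)\theta$, so that $|x_\vt-x_\theta|\ge c\eps$. Between these two points $p_\theta$ and $p_\vt$ have opposite signs, and every action has $p_\theta\theta u\le0$ or $p_\vt\vt u\le0$. So $f_{\theta,\vt}\ge\mu\min(|p_\theta|,|p_\vt|)$ there, and \eqref{pgrowth} gives \eqref{sep}.

The set $\{\theta:x_\theta=0\}$ is semialgebraic, so almost all its points are interior. Let $\theta^0$ be an interior point near which $V$ is constant. Then $h(q)=h(-q)$ near $(\theta^0)^\top$. Hence $a(-q)=-a(q)$ at points of differentiability, and $V$ is a line. For all $\theta$ near $\theta^0$, the optimal feedback switches at $0$ between the two extreme points of $U\cap V$, in the same order. Thus $\theta^0\in\Theta_0$. It follows that $x_{\theta^0}\neq0$ for almost every $\theta^0\in\Theta_1$.
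\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose a density point $\theta^0$ of $Z$ with a separating family, from Lemma \ref{sep1} if $i=1$ and from Lemma \ref{sep2} if $i=2$. Replace $Z$ by a compact subset of positive measure $|Z|$ in the interior of $\cN$. Put
\[
Z_\eps=\{\theta\in Z:\Phi_\eps(\theta)\in Z\}.
\]
Both $Z$ and $\Phi_\eps(Z)$ lie in the $C\eps$-neighbourhood of $Z$, whose measure tends to $|Z|$. For small $\eps$ the map $\Phi_\eps$ is injective, and its Jacobian determinant tends to $1$ uniformly. Hence $|Z_\eps|\to|Z|$.

By Theorem \ref{verif} it suffices to show, for large $T$ and every strategy, that
\begin{equation}\label{goal}
\sup_{\theta\in Z}G_\theta(T)\ge c\rho_i(T).
\end{equation}
We may assume that the supremum is at most $\rho_i(T)$. If $i=1$, consider all $k$ with $\sqrt T\le\tau_k\le T/2$, and put $\ell_k=\tau_k$. If $i=2$, consider the single $k$ with $T/4<\tau_k\le T/2$, and put $\ell_k=\tau_k^{(d+1)/(2d+1)}$. Let $\eps=\eps_k=1/\lceil\alpha\sqrt{\ell_k}\rceil$ with a large constant $\alpha$. Fix $\theta\in Z$ and put $\vt=\Phi_\eps(\theta)$.

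\emph{The two parameters cannot be distinguished.} The relative entropy of $\P_\theta$ with respect to $\P_\vt$ on $\cF_{\tau_{k+1}}$ is
\[
\mathrm{KL}=\tfrac12\E_\theta\int_0^{\tau_{k+1}}|(\vt-\theta)u_t|^2dt .
\]
For $i=1$ this is at most $C\eps^2\ell_k$. For $i=2$ put $r=\tau_k^{-1/(2d+1)}$. By Lemma \ref{dens}, the expected time spent in $B(x_\theta,r)$ is at most $1+C\tau_kr^d$, whatever the strategy. Outside this ball we use \eqref{blind} and \eqref{pgrowth}. This gives
\[
\mathrm{KL}\le C\eps^2\Big(1+\tau_kr^d+\frac{G_\theta(T)}r\Big)\le C\eps^2\ell_k .
\]
In both cases we fix $\alpha$ so that $\mathrm{KL}\le1/8$. By Pinsker's inequality, the two laws are at total variation distance at most $1/4$.

\emph{Not distinguishing them is costly.} Theorem \ref{verif} gives $\E_\theta\int_0^{\tau_{k+1}}|X_t|^2dt\le C\tau_k$. Enlarge the radius $L$ in \eqref{sep}. By Markov's inequality, with $\P_\theta$-probability at least $3/4$ the particle then spends time at least $\tau_k/2$ in $B_L$ during $[\tau_k,\tau_{k+1}-1]$.

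By \eqref{lip}, $f_{\theta,\vt}\le C\eps$ on $B_L$. Apply Lemma \ref{occ} to $1_{B_L}f_{\theta,\vt}/(C\eps)$, whose integral is at least $c\eps$. For a small constant $c$, the event
\[
A=\Big\{\int_{I_k}f_{\theta,\vt}(X_t)\,dt\ge c\tau_k\eps^2\Big\}
\]
has $\P_\theta(A)\ge\frac34-e^{-c\tau_k\eps}\ge\frac12$ for large $T$. So the minimum $\P_\theta\wedge\P_\vt$ of the two laws on $\cF_{\tau_{k+1}}$ gives mass at least $1/4$ to $A$. Write $G^k_\theta=G_\theta(\tau_{k+1})-G_\theta(\tau_k)$. The action $u_t$ is the same functional of the data under both laws, so
\[
G_\theta^k+G^k_{\Phi_\eps(\theta)}\ge\int\!\!\int_{I_k}f_{\theta,\vt}(X_t)\,dt\ d(\P_\theta\wedge\P_\vt)\ge c\tau_k\eps_k^2\ge c\,\frac{\tau_k}{\ell_k}.
\]

\emph{Conclusion.} By Girsanov's formula and \eqref{lip}, $G_\theta(t)$ is a Borel function of $\theta$. Integrate the last inequality over $Z_{\eps_k}$ and change variables in the second term. For large $T$ we obtain
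\[
\int_ZG_\theta^k\,d\theta\ge c\,|Z|\,\frac{\tau_k}{\ell_k}.
\]
For $i=2$ the right side is at least $c|Z|\,T^{d/(2d+1)}$. For $i=1$ it equals $c|Z|$, and we sum over at least $c\log T$ values of $k$. This proves \eqref{goal} and the first assertion.

Suppose the second assertion fails for some strategy. By Theorem \ref{verif}, $G_\theta(n)/\rho_i(n)\to0$ along the integers on a subset of $\Theta_i$ of positive measure. By Egorov's theorem the convergence is uniform on a smaller set of positive measure. This contradicts \eqref{goal}.
\end{proof}

\end{document}
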